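# Even Narrower Attention Estimators: A Square-Root Law for Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Spexphormer scales Graph Transformers by letting a narrow network choose the attention edges of a wide one. Its analysis leaves open whether a fully narrow network can reproduce the wide network's attention scores. We determine the width this requires, up to logarithmic factors, for ReLU networks with bounded operator norms and no structural assumption on the data.

For every two-layer network of width $D$ on $n$ nodes, a network of the same architecture and width $\widetilde{\mathcal O}(\sqrt{\min(n,D)})$ reproduces every attention score within a factor $1\pm\varepsilon$. This is optimal: slightly below this width, the best estimator can be no better than uniform neighbor sampling. In contrast, reproducing the *predictions* of a two-layer network can require width $\Omega(D/\log D)$, and so can the scores of a third layer. Finding the important edges of a two-layer network therefore takes quadratically less width than replacing it. The main tool is a data-oblivious sketch that turns a wide ReLU layer into a narrow ReLU layer.

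## 1 Introduction

The cost of a Graph Transformer depends on the number of attention edges and on the hidden width. Sparse patterns such as Exphormer (Shirzad et al., 2023) reduce the former. Spexphormer (Shirzad et al., 2024a) trades one against the other: it trains a narrow network on all the edges, then trains a wide network on a few edges sampled from the narrow network's attention scores. Its premise is that a network too narrow to solve the task can still tell which neighbors matter.

Existing theory does not establish this premise. The Johnson–Lindenstrauss (JL) lemma shrinks queries and keys to $\mathcal O(\varepsilon^{-2}\log n)$ dimensions, but leaves the feed-forward blocks at full width. Shirzad et al. (2024a, Appendix E.1) leave full compression open and suspect it may be impossible without further assumptions. Shirzad et al. (2024b) obtain it under low-rank or clustering assumptions, and ask for tighter bounds and impossibility results. Their compressed networks preserve predictions as well as scores, so they cannot show that estimating attention is the easier problem.

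The obstacle is the activation function. Random projections do not commute with ReLU. Selecting a subset of the neurons does commute with it, but fails on any input that activates only the omitted neurons.

**Our approach.** We build new neurons, each of which reads a sparse random sum of the wide pre-activations. Each is tuned to one scale, and together they give a nearly unbiased estimate of the wide activation vector. The error of this estimate is large in norm, but small in every fixed direction. An attention logit multiplies two such errors, and we show that their product becomes negligible at about $\sqrt D$ neurons. A second activation function, however, can defeat every linear sketch of dimension $o(D/\log D)$.

Our contributions are: 1) We prove a JL-type lemma for ReLU layers. It also compresses any norm-bounded, scalar-valued, one-hidden-layer network to polylogarithmic width on $n$ points. 2) We show that the optimal width of a two-layer attention score estimator is $\widetilde\Theta(\sqrt{\min(n,D)})$. 3) We show that predictions and deeper scores need nearly full width on large graphs, which separates attention estimation from prediction.

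## 2 Related Work

**Compressing Graph Transformers.** The closest results are those of Shirzad et al. (2024a,b), described above. We work under their norm bounds and drop their rank and clustering assumptions.

**Compressing feed-forward networks.** Sampling neurons (Barron, 1993) gives a width proportional to the squared path norm, which can be of order $D$ under operator norm bounds. Spectral pruning (Suzuki et al., 2020) needs a decaying activation spectrum. Wang et al. (2026) obtain widths independent of $D$ but exponential in the input dimension. Rauchwerger et al. (2026) compress networks under a denseness constraint on the weights.

**Computation in superposition.** Hänni et al. (2024) and Adler and Shavit (2024) compute many *sparse Boolean* features with few neurons. The latter obtain a square-root law, with a lower bound from parameter counting. Our upper bound allows arbitrary real activations with no sparsity. Our second-layer lower bound also counts parameters.

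**Sketching.** Our construction uses random signs as in CountSketch (Charikar et al., 2002), and subsampling at geometric rates as in Indyk and Woodruff (2005). Randomized estimates of layers also underlie the generalization bounds of Daniely and Granot (2019). The exponent $1/2$ arises as in the estimation of bilinear forms from $\mathcal O(\sqrt D)$ bits by Aaronson and Ambainis (2015). Our added requirement is that a single ReLU layer performs the decoding, for inputs at all scales.

Our last lower bound combines two known ideas. One is masking a linear sketch with Gaussian noise (Andoni et al., 2013). The other is that distinct characteristic functions can agree on an interval (Feller, 1971).

## 3 Preliminaries and Notation

**The model.** Let $H$ be an attention pattern on $n\ge2$ nodes, with nonempty neighborhoods $\mathcal N_H(i)$ and features $h_i^{(0)}=x_i\in\mathbb R^D$. With $\sigma=\mathrm{ReLU}$, layer $\ell=1,\dots,L$ computes

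$$
s_{ij}^{(\ell)}=\big\langle \mathbf W_Q^{(\ell)}h_i^{(\ell-1)},\mathbf W_K^{(\ell)}h_j^{(\ell-1)}\big\rangle,\qquad
a_{ij}^{(\ell)}=\frac{\exp s_{ij}^{(\ell)}}{\sum_{u\in\mathcal N_H(i)}\exp s_{iu}^{(\ell)}},
$$

$$
h_i^{(\ell)}=\mathbf W_2^{(\ell)}\sigma\Big(\mathbf W_1^{(\ell)}\sum_{j\in\mathcal N_H(i)}a_{ij}^{(\ell)}\mathbf W_V^{(\ell)}h_j^{(\ell-1)}+b^{(\ell)}\Big).
$$

The *prediction* at node $i$ is $\langle w,h_i^{(L)}\rangle$. This is the formulation of Shirzad et al. (2024a, Appendix E), with the usual hidden bias included.

**Wide and narrow networks.** The wide network has $D\times D$ matrices. It is *$\beta$-bounded* if their operator norms, and the Euclidean norms of all $x_i$, $b^{(\ell)}$ and $w$, are at most $\beta$. We treat $\beta$ and $L$ as constants.

A network of *width $d$*, written with hats, has $d\times D$ query, key and value matrices in its first layer, and $d\times d$ matrices elsewhere. Its weights are arbitrary reals. It *$\varepsilon$-reproduces* a layer's scores if $|\hat a_{ij}/a_{ij}-1|\le\varepsilon$ on every edge. It $\varepsilon$-reproduces the predictions if they differ by at most $\varepsilon$ at every node.

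**Deep blocks.** Our lower bounds hold even if each narrow feed-forward block has two hidden layers of width $d$. We call these *deep blocks*. They include ordinary blocks as a special case.

## 4 Method

**Splitting ReLU into Scales.** Let $\rho(t)=\sigma(t-\frac12)-\sigma(t-1)$. This ramp costs two neurons, takes values in $[0,\frac12]$, and vanishes near zero. For $t\le1$,

$$
\sum_{\lambda\in\{1,1/2,\dots,2^{1-j}\}}\lambda\,\rho(t/\lambda)=\sigma(t-2^{-j}).\tag{1}
$$

**Sketching One Scale.** Let $\|y\|\le1$, and let $g$ be a random sign vector whose density is much smaller than $\lambda^2$. Given $g_\nu=1$, the sum $\langle g,y\rangle$ equals $y_\nu$ up to noise much smaller than $\lambda$. Correlating $\rho(\langle g,y\rangle/\lambda)$ with the event $g_\nu=1$ therefore recovers $\rho(y_\nu/\lambda)$, for all coordinates $\nu$ at once.

> **Algorithm 1: ReLU Sketch**
>
> **Input:** accuracy $\eta\in(0,\frac14]$, repetitions $k$, and cutoffs $\tau\in\mathbb R^D$ with $\tau_\nu\ge\eta/\sqrt D$ and $\|\tau\|\le2\eta$.
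>
> 1. Set $J=\lceil\log_2(\sqrt D/\eta)\rceil$ and $\gamma=\eta^2/(1024J)$.
> 2. For each $\lambda\in\{1,\frac12,\dots,2^{1-J}\}$, put $p=\gamma\lambda^2$ and draw $k$ independent triples $(\lambda,g,\psi)$:
>    - The entries $g_\nu$ are independent. Each equals $1$ or $-1$ with probability $p/2$ apiece, and $0$ otherwise.
>    - Set $\psi_\nu=2\lambda/p$ if $g_\nu=1$, $\psi_\nu=-\lambda/(1-p)$ if $g_\nu=0$, and $\psi_\nu=0$ if $g_\nu=-1$.
>    - Reset $\psi_\nu=0$ whenever $\lambda\le\tau_\nu$.
> 3. **Return** $\displaystyle \xi(y)=\frac1k\sum_{(\lambda,g,\psi)}\rho\big(\langle g,y\rangle/\lambda\big)\,\psi$.

**Attention Score Estimator Network.** The map $\xi$ is a ReLU layer with $2kJ$ neurons followed by a linear map. We use two independent copies, one for queries and one for keys. Their input weights are absorbed into the first value matrix, and their output weights into the second layer's key matrix. No hidden vector of dimension $D$ is ever formed.

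### 4.1 Theoretical Underpinnings

Table 1 lists our results, which are stated formally and proved in Appendix A.

| Quantity reproduced | Sufficient width | Necessary width |
|---|---|---|
| Scores of layer 1 | $\mathcal O(\log n)$ (Shirzad et al., 2024a) | |
| Predictions, one layer | $\mathcal O(\log^4n)$ (Theorem A.5) | |
| **Scores of layers 1 and 2** | $\mathcal O(\sqrt N\log^4n)$ (Theorem A.5) | $\Omega(\sqrt{N/\log N})$ (Theorem A.8) |
| Predictions, two layers; scores of layer 3 | $D$, or $\mathcal O(\sqrt{n\log n})$ with deep blocks (Proposition A.12) | $\Omega(r/\log r)$ (Theorem A.11) |

*Table 1: Worst-case widths for a small constant $\varepsilon$ and a sufficiently large constant $\beta$. Here $N=\min(n,D)$ and $r=\min(D,\sqrt n)$.*

An estimator of width $\widetilde{\mathcal O}(\sqrt D)$ can be built from the wide weights alone, so it also works on unseen graphs. Sampling $\mathcal O(\varepsilon^{-2}\log n)$ neighbors per node from its scores preserves all the wide network's outputs (Corollary A.6). The matching lower bound holds on every regular pattern of constant degree with self-loops, including expanders.

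## 5 Conclusion & Limitations

For two-layer Graph Transformers, the depth Spexphormer uses on its largest graphs, attention can be estimated at about the square root of the width needed for prediction. This exponent is optimal. In the worst case the saving ends at the third layer, so explaining deeper estimators requires assumptions beyond norm bounds.

We construct the estimator from the wide weights, and do not show that gradient descent finds it. Our constants and logarithmic factors are too large to explain widths such as 4 or 8, and we do not claim that the dependence on $\varepsilon$ is optimal. We analyze one head without normalization. Finally, when $n\ll D^2$, the last row of Table 1 is known to be tight only for deep blocks.

## A Theory

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The constants $C,c>0$ may change between occurrences. Throughout, $0<\varepsilon,\delta<1/2$.

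### A.1 Analysis of the ReLU Sketch

We need the following moment inequality.

**Lemma A.1 (Pinelis, 1994).** *Let $V_1,V_2,\dots$ be finitely many independent, mean-zero Euclidean vectors with $\|V_i\|\le M$. For $q\ge2$,*

$$
\Big\|\sum_iV_i\Big\|_{L^q}\le C\Big(\sqrt{q\textstyle\sum_i\mathbb E\|V_i\|^2}+qM\Big).
$$

**Lemma A.2.** *Let $\xi$ be the output of Algorithm 1, and let $\|y\|\le1$.*

*(a) $\|\mathbb E\xi(y)-\sigma(y)\|\le3\eta$.*

*(b) For $q\ge2$ and every matrix $\mathbf A$ with columns $A_1,\dots,A_D$,*

$$
\big\|\mathbf A(\xi(y)-\mathbb E\xi(y))\big\|_{L^q}\le C\left(\sqrt{\frac{qJ}{\gamma k}}\,\|\mathbf A\|_F+\frac q{\gamma k}\max_\nu\frac{\|A_\nu\|}{\tau_\nu}\right).
$$

*Proof.* (a) Fix a coordinate $\nu$ and a scale $\lambda>\tau_\nu$. The definition of $\psi$ gives $\mathbb E[\psi_\nu\phi(g_\nu)]=\lambda(\phi(1)-\phi(0))$ for every function $\phi$.

Put $t=y_\nu/\lambda$ and $Z=\lambda^{-1}\sum_{\nu'\ne\nu}g_{\nu'}y_{\nu'}$. Then $Z$ is independent of $g_\nu$, and $\mathbb EZ^2\le p/\lambda^2=\gamma$. The contribution of this scale to $\mathbb E\xi(y)_\nu$ is

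$$
\lambda\,\mathbb E[\rho(t+Z)-\rho(Z)].
$$

We compare it with $\lambda\rho(t)$ in two cases.

- Suppose $|t|\ge1/4$. Since $\rho$ is 1-Lipschitz and $\rho(0)=0$, the difference is at most $2\lambda\mathbb E|Z|\le2\lambda\sqrt\gamma$. These scales satisfy $\lambda\le4|y_\nu|$, so they sum to at most $8|y_\nu|$.
- Suppose $|t|<1/4$. Then $\rho(t)=0$, and $\rho(t+Z)=\rho(Z)=0$ unless $|Z|>1/4$. The difference is at most $\lambda|t|\Pr(|Z|>1/4)\le16\gamma|y_\nu|$.

The total difference over all scales is at most $16(\sqrt\gamma+J\gamma)|y_\nu|\le\eta|y_\nu|$.

Let $j\le J$ be the least nonnegative integer with $2^{-j}\le\tau_\nu$. By (1), the terms $\lambda\rho(y_\nu/\lambda)$ with $\lambda>\tau_\nu$ sum to $\sigma(y_\nu-2^{-j})$. Hence

$$
|\mathbb E\xi(y)_\nu-\sigma(y_\nu)|\le\eta|y_\nu|+\tau_\nu,
$$

and taking norms proves (a).

(b) Index the triples by $\iota$, and let $\rho_\iota\in[0,\frac12]$ be the ramp value of triple $\iota$. Let $\omega_\iota$ be independent uniform signs. Then

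$$
\big\|\mathbf A(\xi(y)-\mathbb E\xi(y))\big\|_{L^q}
\le\Big\|\frac1k\sum_\iota\omega_\iota\,2\rho_\iota\,\mathbf A\psi_\iota\Big\|_{L^q}
\le\Big\|\frac1k\sum_\iota\omega_\iota\,\mathbf A\psi_\iota\Big\|_{L^q}.
$$

The first inequality is symmetrization. For the second, condition on the triples. The function $(c_\iota)\mapsto\mathbb E_\omega\|\sum_\iota\omega_\iota c_\iota\mathbf A\psi_\iota\|^q$ is convex and takes the same value at every vertex of $[-1,1]^{kJ}$. This value therefore bounds its value at $(2\rho_\iota)$.

The last sum no longer involves $y$. Conditioned on the signs, it is a sum of the independent, mean-zero vectors $\omega_\iota\psi_{\iota,\nu}A_\nu/k$, indexed by $(\iota,\nu)$. These satisfy

$$
\mathbb E\psi_{\iota,\nu}^2\le\frac{2\lambda^2}p+\frac{\lambda^2}{1-p}\le\frac3\gamma,
\qquad
|\psi_{\iota,\nu}|\le\frac2{\gamma\tau_\nu}.
$$

There are $kJ$ triples, so Lemma A.1 gives (b). ∎

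From this we obtain a dot product version of the JL lemma that passes through the activation.

**Theorem A.3 (JL for ReLU layers).** *There are independent random maps $\xi,\xi':\mathbb R^D\to\mathbb R^D$, each a one-hidden-layer ReLU network with*

$$
\mathcal O\big(\sqrt D\,\varepsilon^{-4}\log^3(D/\varepsilon)\log(D/\delta)\big)
$$

*neurons, such that for all $y,y',\mathbf B$ of norm at most $1$,*

$$
\Pr\Big(\big|\xi(y)^{\mathsf T}\mathbf B\,\xi'(y')-\sigma(y)^{\mathsf T}\mathbf B\,\sigma(y')\big|>\varepsilon\Big)\le\delta.
$$

*Proof.* Run Algorithm 1 twice, independently, with

$$
\eta=c\varepsilon,\qquad \tau_\nu=\frac\eta{\sqrt D},\qquad q=\max\big(2,\ln(D/\delta)\big),\qquad k=\Big\lceil\frac{qJ\sqrt D}{\gamma\eta^2}\Big\rceil.
$$

The number of neurons, $2kJ$, is as claimed. Write $\xi(y)=\mu+E$ and $\xi'(y')=\mu'+E'$, where $\mu,\mu'$ are the means. Lemma A.2(a) gives $\|\mu\|,\|\mu'\|\le2$ and

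$$
|\mu^{\mathsf T}\mathbf B\mu'-\sigma(y)^{\mathsf T}\mathbf B\sigma(y')|\le9\eta.
$$

Lemma A.2(b) gives, for $E$ and likewise for $E'$,

$$
\|\mathbf AE\|_{L^q}\le C\eta\Big(D^{-1/4}\|\mathbf A\|_F+\max_\nu\|A_\nu\|\Big).\tag{2}
$$

Applying (2) to row vectors shows that $E^{\mathsf T}\mathbf B\mu'$ and $\mu^{\mathsf T}\mathbf BE'$ have $L^q$ norm $\mathcal O(\eta)$.

It remains to bound $E^{\mathsf T}u$, where $u=\mathbf BE'$. Since $\|\mathbf B\|_F\le\sqrt D$ and the columns of $\mathbf B$ have norm at most 1, (2) gives $\|u\|_{L^q}\le C\eta D^{1/4}$. Applying (2) to each row of $\mathbf B$ gives $\|u_\nu\|_{L^q}\le C\eta$. Since $q\ge\ln D$,

$$
\big\|\max_\nu|u_\nu|\big\|_{L^q}\le D^{1/q}\,C\eta=\mathcal O(\eta).
$$

Now condition on $E'$, apply (2) to the row $u^{\mathsf T}$, and integrate over $E'$:

$$
\|E^{\mathsf T}u\|_{L^q}\le C\eta\Big(D^{-1/4}\|u\|_{L^q}+\big\|\max_\nu|u_\nu|\big\|_{L^q}\Big)=\mathcal O(\eta^2).
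$$

The total error thus has $L^q$ norm at most $\varepsilon/e$ if $c$ is small enough. By Markov's inequality, it exceeds $\varepsilon$ with probability at most $e^{-q}\le\delta$. ∎

### A.2 On the Width of the Attention Score Estimator

To handle $D\gg n$, we use spectral sparsification in the following form.

**Lemma A.4 (Batson et al., 2012).** *For every $m$-dimensional subspace of $\mathbb R^D$, there is a matrix $\mathbf S$ with at most $4m$ rows, each a positive multiple of a coordinate vector, such that $\|z\|\le\|\mathbf Sz\|\le3\|z\|$ on the subspace.*

**Theorem A.5.** *Consider a $\beta$-bounded network of width $D$, on any attention pattern with $n$ nodes. The following narrow networks exist, all with ordinary blocks.*

*(a) A random network of width $\mathcal O\big(\sqrt D\,\varepsilon^{-4}\log^3(D/\varepsilon)\log(nD/\delta)\big)$ that $\varepsilon$-reproduces the scores of layers 1 and 2 with probability at least $1-\delta$. Its distribution does not depend on the edges or the features.*

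*(b) A network of width $\mathcal O\big(\sqrt{\min(n,D)}\,\varepsilon^{-4}\log^4(n/\varepsilon)\big)$ that $\varepsilon$-reproduces those scores.*

*(c) If $L=1$, a network of width $\mathcal O\big(\varepsilon^{-4}\log^4(n/\varepsilon)\big)$ that $\varepsilon$-reproduces the predictions.*

*Proof.* We omit the superscript on first-layer weights, and let $\varepsilon'=c(\beta)\varepsilon$ be sufficiently small.

(a) Let $\mathbf M$ be a Gaussian JL matrix with $\mathcal O(\varepsilon^{-2}\log(n/\delta))$ rows. Set $\widehat{\mathbf W}_Q=\mathbf M\mathbf W_Q$ and $\widehat{\mathbf W}_K=\mathbf M\mathbf W_K$, padded with zero rows. With probability at least $1-\delta/2$, all first-layer logits are preserved within $\varepsilon'$, and hence all first-layer scores within a factor $e^{\pm2\varepsilon'}$. Fix such an $\mathbf M$.

Let $y_i$ be the wide first-layer pre-activation, and define

$$
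\hat y_i=\mathbf W_1\sum_j\hat a_{ij}^{(1)}\mathbf W_Vx_j+b.
$$

Both vectors have norm at most $\kappa=\beta^3+\beta$, and $\|\hat y_i-y_i\|=\mathcal O(\varepsilon')$. Put $\mathbf B=(\mathbf W_Q^{(2)}\mathbf W_2)^{\mathsf T}\mathbf W_K^{(2)}\mathbf W_2$. Then $\|\mathbf B\|\le\beta^4$ and

$$
s_{ij}^{(2)}=\sigma(\hat y_i)^{\mathsf T}\mathbf B\,\sigma(\hat y_j)+\mathcal O(\varepsilon').\tag{3}
$$

Independently of $\mathbf M$, draw $\xi,\xi'$ from Theorem A.3 with accuracy $\varepsilon'$ and failure probability $\delta/(2n^2)$. Stack their neurons, so that $\xi(y)=\boldsymbol\Psi\sigma(\mathbf Gy+v)$ and $\xi'(y)=\boldsymbol\Psi'\sigma(\mathbf Gy+v)$. Define

$$
\widehat{\mathbf W}_V=\mathbf G\mathbf W_1\mathbf W_V/\kappa,\qquad
\hat b=\mathbf Gb/\kappa+v,
$$

$$
\widehat{\mathbf W}_1=\widehat{\mathbf W}_2=\widehat{\mathbf W}_Q^{(2)}=\mathbf I,\qquad
\widehat{\mathbf W}_K^{(2)}=\kappa^2\,\boldsymbol\Psi^{\mathsf T}\mathbf B\boldsymbol\Psi'.
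$$

Then $\hat h_i^{(1)}=\sigma(\mathbf G\hat y_i/\kappa+v)$, and so

$$
\hat s_{ij}^{(2)}=\kappa^2\,\xi(\hat y_i/\kappa)^{\mathsf T}\mathbf B\,\xi'(\hat y_j/\kappa).
$$

Apply Theorem A.3, a union bound over the edges, the homogeneity of $\sigma$, and (3). With probability at least $1-\delta/2$, all these logits are within $\varepsilon/4$ of $s_{ij}^{(2)}$. The score ratios then lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon]$.

(b) If $D\le8n$, use (a). Otherwise, after fixing $\mathbf M$, apply Lemma A.4 to the span of all $\hat y_i$ and $\sigma(\hat y_i)$. On this span, $\mathbf S$ has a left inverse $\mathbf T$ with $\|\mathbf T\|\le1$. Since $\mathbf S$ commutes with $\sigma$,

$$
\sigma(\hat y_i)=\mathbf T\sigma(\mathbf S\hat y_i).
$$

Continue as in (a), in dimension at most $8n$, with $\mathbf S\mathbf W_1$, $\mathbf Sb$, $\mathbf W_2\mathbf T$ and $3\kappa$ in place of $\mathbf W_1$, $b$, $\mathbf W_2$ and $\kappa$.

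(c) Make the same reduction to $D\le8n$. After rescaling, we must estimate $\langle u,\sigma(y)\rangle$ for one unit vector $u$ and $n$ points $y$ in the unit ball. Run Algorithm 1 with

$$
\eta=\varepsilon',\qquad \tau_\nu=\eta\max(|u_\nu|,D^{-1/2}),\qquad q=2+\ln n,\qquad k=\lceil qJ/(\gamma\eta^2)\rceil.
$$

Lemma A.2 gives $\|\langle u,\xi(y)-\sigma(y)\rangle\|_{L^q}=\mathcal O(\eta)$. By Markov's inequality and a union bound, some draw has error $\mathcal O(\eta)$ at all $n$ points. Use its $2kJ$ neurons as in (a), with the appropriately scaled readout $\boldsymbol\Psi^{\mathsf T}u$. ∎

These scores suffice to sparsify the wide network.

**Corollary A.6.** *Let $L=2$. For each node and layer, sample $\mathcal O(\varepsilon^{-2}\log n)$ neighbors independently from the scores of Theorem A.5(b). Run the wide network with equal weights on the samples. With probability at least $0.9$, every $h_i^{(2)}$ changes by $\mathcal O(\varepsilon)$ in norm.*

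*Proof.* Replacing $a$ by $\hat a$ changes each average of the original value vectors by $\mathcal O(\varepsilon)$. By Lemma A.1 with $q=\Theta(\log n)$, sampling changes all $2n$ of these averages by a further $\mathcal O(\varepsilon)$, with probability at least $0.9$. Errors inherited from the previous layer grow by a factor of at most $\beta^3$. ∎

### A.3 Optimality of the Square Root

The narrow network has unbounded real weights, so we count sign patterns.

**Lemma A.7 (Warren, 1968; Goldberg and Jerrum, 1995).** *A family of $m$ real polynomials of degree at most $g\ge1$ in $P$ variables has at most $(8egm)^P$ sign patterns in $\{-,0,+\}^m$.*

**Theorem A.8.** *Fix $\Delta\ge2$ and $\eta\in(0,1)$. There are $\beta,c>0$ such that the following holds for all large $N$. Let $H$ be any undirected pattern on $N$ nodes in which every neighborhood has size $\Delta$ and includes a self-loop. Then there are features, a $\beta$-bounded two-layer network of width at most $32N$, and neighbors $\pi(i)\in\mathcal N_H(i)$ such that*

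$$
a^{(2)}_{i\pi(i)}\ge1-\eta\quad\text{for all }i,
$$

*while every network of width $d\le c\sqrt{N/\log N}$, even with deep blocks, satisfies*

$$
\frac1N\sum_i\hat a^{(2)}_{i\pi(i)}\le\frac1\Delta+\eta.
$$

*Proof.* **The wide network.** Choose a power of two $r$ with $N\le r^3<8N$. Give the nodes distinct labels $(i_1,i_2,i_3)\in[r]^3$. Let $x_i=(e_{i_1},e_{i_2},e_{i_3})\in\{0,1\}^{3r}$, padded with zeros.

Let $\mathbf F$ be an $r\times r$ Hadamard matrix with entries $\pm1$, put $\kappa=r^{-3/2}$, and define

$$
\big(\boldsymbol\Lambda(x',x'',x''')\big)_{uvw}=\kappa\big((\mathbf Fx')_u+(\mathbf Fx'')_v+(\mathbf Fx''')_w\big).
$$

Each of the three summands is an isometry into $\mathbb R^{r^3}$, so $\|\boldsymbol\Lambda\|\le\sqrt3$. The block

$$
f(x)=\sigma(-\boldsymbol\Lambda x)-\sigma(\boldsymbol\Lambda x)+2\sigma(\boldsymbol\Lambda x-\kappa\mathbf 1)-2\sigma(-\boldsymbol\Lambda x-\kappa\mathbf 1)
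$$

has $4r^3\le32N$ neurons, and its matrices and bias have norm $\mathcal O(1)$.

If three signs have sum $t$, their product is $-t+2\sigma(t-1)-2\sigma(-t-1)$. Hence $\theta_i=f(x_i)$ has entries $\kappa F_{ui_1}F_{vi_2}F_{wi_3}$, and the vectors $\theta_i$ are orthonormal.

In layer 1, take $\mathbf W_Q=\mathbf W_K=\sqrt R\,\mathbf I$, $\mathbf W_V=\mathbf I$, and the block $f$. The self-loop has logit $3R$ and the other logits are at most $2R$. Therefore $\|h_i^{(1)}-\theta_i\|=\mathcal O(\Delta e^{-R})$.

For any choice of $\pi$, set $\mathbf W_K^{(2)}=\mathbf I$ and $\mathbf W_Q^{(2)}=R\sum_i\theta_{\pi(i)}\theta_i^{\mathsf T}$. Each node has at most $\Delta$ preimages under $\pi$, so $\|\mathbf W_Q^{(2)}\|\le R\sqrt\Delta$. For large $R$,

$$
s_{ij}^{(2)}=R\cdot\mathbb 1[j=\pi(i)]+\mathcal O(R\Delta^{3/2}e^{-R}).
$$

A sufficiently large $R=R(\Delta,\eta)$ gives the first assertion for every $\pi$.

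**Counting narrow networks.** Following Bartlett and Williamson (1996), we treat exponentials of weights as variables. A narrow first-layer logit is a sum of nine entries of the leading $3r\times3r$ block of $\widehat{\mathbf W}_Q^{\mathsf T}\widehat{\mathbf W}_K$. Take the exponentials of that block's entries as variables. Each softmax numerator is then a monomial of degree 9, and each denominator $Z_i>0$ is a polynomial of degree 9.

The second-layer logits depend on only these further quantities:

- the first $3r$ columns of $\widehat{\mathbf W}_1\widehat{\mathbf W}_V$;
- the matrix between the two hidden layers of the first block;
- the two bias vectors of that block;
- the $d\times d$ bilinear form that maps its last hidden layer to logits.

In total there are $P=\mathcal O(N^{2/3}+d^2)$ variables. We partition the narrow networks into classes in three stages.

1. After multiplication by $Z_i$, the first hidden pre-activations at node $i$ are polynomials of degree at most 10. Fix their $Nd$ signs.
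2. The second hidden pre-activations, multiplied by $Z_i$, are now polynomials of degree at most 11. Fix their $Nd$ signs.
3. Each $Z_iZ_j\hat s_{ij}^{(2)}$ is now a polynomial of degree at most 23. For all $i$, all $j,u\in\mathcal N_H(i)$, and all $t$ in the grid $\frac\eta{2\Delta}\{1,\dots,\lceil4\Delta/\eta^2\rceil\}$, fix the sign of
$$Z_iZ_jZ_u\big(\hat s_{iu}^{(2)}-\hat s_{ij}^{(2)}-\ln t\big).$$

By Lemma A.7, there are at most $\exp(CP\log N)$ classes, where $C=C(\Delta,\eta)$.

Within one class, each second-layer score varies by at most $\eta/2$. To see this, write $\hat a_{ij}^{(2)}=1/(1+\sum_{u\ne j}t_u)$ with $t_u=\exp(\hat s_{iu}^{(2)}-\hat s_{ij}^{(2)})$. If some $t_u$ exceeds the whole grid, the score is at most $\eta/2$ throughout the class. Otherwise each $t_u$ is determined within $\eta/(2\Delta)$, and the score is 1-Lipschitz in each $t_u$.

**Choosing $\pi$.** Pick one network from each class. The classes do not depend on $\pi$, so draw each $\pi(i)$ uniformly from $\mathcal N_H(i)$, independently. By Hoeffding's inequality, a fixed representative has

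$$
\frac1N\sum_i\hat a^{(2)}_{i\pi(i)}>\frac1\Delta+\frac\eta2
$$

with probability at most $e^{-\eta^2N/2}$. For small $c$ and large $N$, we have $CP\log N<\eta^2N/2$. Hence some $\pi$ avoids this event for every representative, which proves the second assertion. ∎

For general $n$ and $D$, take $N=\min(n,\lfloor D/32\rfloor)$, use disjoint copies of this instance, and pad with nodes that have only a self-loop. This gives the lower bound in the third row of Table 1.

### A.4 Predictions and Deeper Layers

We first construct two distributions that Gaussian noise makes very hard to distinguish. Write $\mathrm{TV}$ for total variation distance.

**Lemma A.9.** *There are symmetric random variables $U^0,U^1$, with finite variances and different laws, such that for an independent standard Gaussian $Z$ and all $t>0$,*

$$
\mathrm{TV}(tU^0+Z,\;tU^1+Z)\le C\exp\big(-1/(4t^2)\big).
$$

*Proof.* Let $U^0$ have density $f(x)\propto\sin^4(x/4)/x^4$, whose Fourier transform is supported on $[-1,1]$. Then $f(x)(1+\cos2x)$ is also a density, and we take it for $U^1$. The difference of the two characteristic functions is bounded by 1 and supported on $1\le|\omega|\le3$.

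Put $s=1/t$. By Fourier inversion, the densities of $U^0+sZ$ and $U^1+sZ$ differ pointwise by at most $e^{-s^2/2}$. Integrate this bound over $|x|\le e^{s^2/4}$. Outside this interval, each law has mass at most $C(1+s^2)e^{-s^2/2}$, by Chebyshev's inequality. Both contributions are $\mathcal O(e^{-s^2/4})$. ∎

The next proof uses three standard facts.

- A polynomial $X$ of degree at most two in independent uniform signs satisfies $\mathbb EX^4\le81(\mathbb EX^2)^2$ (Bonami's inequality).
- A ReLU architecture of constant depth with $P$ parameters has VC dimension $\mathcal O(P\log P)$ (Bartlett et al., 2019).
- For a class of events of VC dimension $V$, a sample of size $\mathcal O(V/\eta^2)$ estimates all their probabilities within $\eta$, with positive probability (Talagrand, 1994).

**Lemma A.10.** *Fix $\eta\in(0,\frac12)$. There is a constant $\beta$ such that, for every large power of two $r$, there are $m=\mathcal O(r^2)$ pairs $(x_i^0,x_i^1)$ of vectors in $\mathbb R^r$, all of norm at most $\beta$, with the following properties.*

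*(a) Some composition $\varphi$ of two $\beta$-bounded blocks of width $2r$ and a readout satisfies $\varphi(x_i^1)\ge\varphi(x_i^0)+1$ for all $i$.*

*(b) Every ReLU network $\hat\varphi$ with at most four hidden layers of width $d\le r/(16\ln r)$ satisfies $\hat\varphi(x_i^1)>\hat\varphi(x_i^0)$ for at most $(\frac12+\eta)m$ indices.*

*Proof.* Let $\mathbf O=\mathbf F/\sqrt r$ be the orthogonal Hadamard matrix. For a label $z\in\{0,1\}$, draw independently:

- a vector $U\in\mathbb R^r$ of i.i.d. copies of $U^z$;
- a standard Gaussian vector $Z$;
- a diagonal matrix $\boldsymbol\Sigma$ of uniform signs.

For a constant $M$ chosen below, set

$$
v=U+Z,\qquad x^z=\boldsymbol\Sigma(M\mathbf 1+\mathbf Ov)/\sqrt r.
$$

We take $x^0$ and $x^1$ independent.

**The wide network separates the labels.** The laws of $U^0+Z_1$ and $U^1+Z_1$ differ, since their characteristic functions do. The function $\theta\mapsto\mathbb E\sigma(X-\theta)$ determines the law of an integrable variable $X$. So for some constant $\theta$, the numbers $\mu_z=\mathbb E\sigma(U^z+Z_1-\theta)$ are different.

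The first block computes $|x|=\sigma(x)+\sigma(-x)$. This removes the signs:

$$
|x^z|=\frac{M\mathbf 1+\mathbf Ov}{\sqrt r}+E,\qquad E=\frac{2\sigma(-M\mathbf 1-\mathbf Ov)}{\sqrt r}.
$$

By symmetry, each $(\mathbf Ov)_\nu$ is distributed as a normalized i.i.d. sum, with variance independent of $r$. By the central limit theorem, the squares of these sums are uniformly integrable. Thus $\mathbb E\|E\|^2\to0$ as $M\to\infty$, uniformly in $r$.

The second block uses the matrix $\mathbf O^{\mathsf T}$ and the bias $-(M\mathbf O^{\mathsf T}\mathbf 1+\theta\mathbf 1)/\sqrt r$. With readout $\mathbf 1/\sqrt r$, its output is within $\|E\|$ of $\frac1r\sum_\nu\sigma(v_\nu-\theta)$, which converges in probability to $\mu_z$. Multiply the readout by $2/(\mu_1-\mu_0)$ to obtain $\varphi$. For large constants $M$ and $\beta$, and all large $r$, the event

$$
\mathcal G=\big\{\|x^0\|,\|x^1\|\le\beta\ \text{ and }\ \varphi(x^1)\ge\varphi(x^0)+1\big\}
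$$

has probability at least $1-\eta/4$.

**A narrow network does not.** Fix $\hat\varphi$. It depends on $x$ only through $\mathbf Px$, where $\mathbf P$ is an orthogonal projection of rank at most $d$. Given $\boldsymbol\Sigma$, the vector $\mathbf Px^z$ is a function of $\boldsymbol\Pi v$, where $\boldsymbol\Pi=\mathbf O^{\mathsf T}\boldsymbol\Sigma\mathbf P\boldsymbol\Sigma\mathbf O$.

Each diagonal entry $\Pi_{\nu\nu}$ is distributed as $\omega^{\mathsf T}\mathbf P\omega/r$, for a uniform sign vector $\omega$. Its mean is at most $d/r\le1/(16\ln r)$, and its variance is at most $2d/r^2\le2/r$. Bonami's inequality and a union bound give

$$
\Pr\Big(\max_\nu\Pi_{\nu\nu}>\frac1{8\ln r}\Big)\le r\cdot\frac{324\,(16\ln r)^4}{r^2}=o(1).
$$

Fix $\boldsymbol\Sigma$ outside this event, and change the laws of $U_1,\dots,U_r$ from $U^0$ to $U^1$, one at a time. At step $\nu$, condition on the other entries of $U$. The observation is then a translate of $U_\nu\boldsymbol\Pi e_\nu+\boldsymbol\Pi Z$.

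Since $\boldsymbol\Pi Z$ is standard Gaussian on the range of $\boldsymbol\Pi$, only the component along $\boldsymbol\Pi e_\nu$ carries information. Lemma A.9 with $t^2=\Pi_{\nu\nu}$ bounds the total variation of this step by $Cr^{-2}$.

Summing over $\nu$ gives $\mathrm{TV}(\mathbf Px^0,\mathbf Px^1)=o(1)$, uniformly in $\mathbf P$. Therefore

$$
\Pr\big(\hat\varphi(x^1)>\hat\varphi(x^0)\big)\le\tfrac12+o(1).
$$

**Passing to a finite set.** Conditioning on $\mathcal G$ changes this probability by at most $\eta/4$. The events $\{\hat\varphi(x^1)>\hat\varphi(x^0)\}$ are computed by a constant-depth architecture with $\mathcal O(r^2/\log r)$ parameters, so their VC dimension is $\mathcal O(r^2)$. Hence some sample of $m=\mathcal O(r^2)$ pairs from the conditional law estimates all their probabilities within $\eta/2$. This sample satisfies (a) and (b). ∎

**Theorem A.11.** *Fix $\eta\in(0,\frac12)$. There is a constant $\beta$ such that, for every large power of two $r$, there are a pattern with $7m=\mathcal O(r^2)$ nodes and a $\beta$-bounded network of width $D=2r$ with the following property. For every network of width $d\le r/(16\ln r)$, even with deep blocks:*

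*(a) its predictions after two layers are wrong by at least $1/2$ on at least $(\frac12-\eta)m$ nodes;*

*(b) in layer 3, at least $(\frac12-\eta)m$ nodes have an edge with wide score at least $1-\eta$ and narrow score at most $1/2$.*

*Proof.* For each vector $x_i^z$ of Lemma A.10, create three nodes:

- a *source*, with feature $x_i^z$, which attends only to itself;
- a *relay*, which attends only to the source;
- a *key*, which attends only to the relay.

For each $i$, add a *query* node that attends to the two keys of pair $i$. All nodes other than sources have feature zero.

Consider any network, and let $f_\ell$ be its layer-$\ell$ value map followed by its feed-forward block. The two keys of a pair have equal states at the input and after layer 1. So the first two layers do not depend on the attention weights. After them, a key has state $f_2(f_1(x_i^z))$, and every query has state $f_2(f_1(0))$.

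(a) The wide predictions at the keys are $\varphi(x_i^z)$. The narrow ones are $\hat\varphi(x_i^z)$, for some network $\hat\varphi$ covered by Lemma A.10(b). Whenever $\hat\varphi(x_i^1)\le\hat\varphi(x_i^0)$, one of the two predictions is wrong by at least $1/2$.

(b) The wide second block uses only $r$ neurons, so we can add a constant neuron and let the block output $(\varphi(x),1,0,\dots)$. Choose the third-layer query and key matrices so that each key has logit $R\varphi(x_i^z)$, with $R=\ln(1/\eta)$. The key with $z=1$ then has score at least $1-\eta$.

In the narrow network, all queries have the same state. Its third-layer logits are therefore $\hat\varphi(x_i^z)$ for a single $\hat\varphi$, and Lemma A.10(b) applies again. ∎

Taking $r=\Theta(\min(D,\sqrt n))$ and padding gives the last lower bound in Table 1. Width $D$ always suffices. For deep blocks, two known results combine to match the other branch of the minimum.

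**Proposition A.12.** *Let $k=\varepsilon^{-2}\log n$. For every $\beta$-bounded network of constant depth, some network with deep blocks and width $\mathcal O(\sqrt{nk}+k)$ $\varepsilon$-reproduces all its scores and predictions.*

*Proof.* By Shirzad et al. (2024a, Theorem E.4), we may reduce the queries and keys to $\mathcal O(k)$ dimensions while $\varepsilon$-reproducing all scores and predictions. Their proof compares two runs of the network, so biases cancel in it. We simulate this reduced network exactly.

For each layer, choose a linear functional that separates the distinct vectors among $\sum_ja_{ij}^{(\ell)}h_j^{(\ell-1)}$, $i\in[n]$. Let the narrow state entering that layer hold the node's query, its key, and this functional of its wide state. In layer 1, these are linear maps of the input.

The scores of the layer are then exact. The attention average of the last coordinate determines the wide average, and hence the next required state, or the prediction. Each block must therefore fit $d_y=\mathcal O(k)$ outputs on at most $n$ distinct inputs.

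Yun et al. (2019, Theorem 3.1) show that two hidden ReLU layers of width $d$ can do this whenever $4\lfloor d/4\rfloor\lfloor d/(4d_y)\rfloor\ge n$. One extra neuron supplies their output bias. ∎
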